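# MPC for Humanoid Gait Generation: The Minimum Preview Horizon for the Linear Inverted Pendulum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how much preview is needed to generate a balanced and internally stable gait for the sampled Linear Inverted Pendulum with ZMP velocities as inputs. The state is measured and the disturbance is bounded. The admissible ZMP region is a centrally symmetric convex set that follows an assigned plan, translating with bounded speed and rotating arbitrarily. A ZMP speed limit above the speed of the region may also be imposed. One explicit inequality is necessary for any causal controller to succeed on all such plans. The same inequality is sufficient for a corrected version of Intrinsically Stable MPC (IS-MPC) to be recursively feasible and internally stable, for every control horizon. In the setting of Scianca, De Simone, Lanari and Oriolo, this replaces the control horizon in their preview bound by at most 1.5 sampling intervals. On a single axis, the corrected scheme can be started from every state from which any controller succeeds. Without a ZMP speed limit, we also find the exact preview for footstep sequences with bounded step length and given minimum phase durations.

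## I. Introduction

A walking humanoid keeps its balance by holding the Zero Moment Point (ZMP) in a region determined by its footsteps. In the Linear Inverted Pendulum (LIP) model, the dynamics from the ZMP to the Center of Mass (CoM) is unstable. The CoM stays close to the ZMP only if the current state matches a weighted average of the future ZMP [4]. For this reason, gait generators based on preview control [2] or Model Predictive Control (MPC) [3] need the footsteps in advance.

Scianca, De Simone, Lanari and Oriolo [1] quantified this need for their IS-MPC scheme. Its stability constraint uses a *tail*, i.e., a guess of the ZMP beyond the control horizon $T_c$. For given footsteps with fixed orientation and no disturbance, they prove recursive feasibility, and hence internal stability, when the preview horizon satisfies

$$T_p\ \ge\ T_c+T_0,\qquad T_0=\frac1\eta\log\frac{v}{\eta r}\tag{1}$$

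[1, Props. 5 and 6]. Here $\eta$ is the pendulum frequency, $2r$ is the width of the ZMP region, and $v$ bounds the speed of its center.

Later work added a disturbance observer [5] and a restriction of the ZMP constraints, with conditions for recursive feasibility under bounded disturbances [6], [7]. These are the results closest to ours. Margins for linear feedback laws are computed in [8], [9]. Viability and recursive feasibility have also been obtained by letting the controller choose the footsteps [10], [11]. To our knowledge, none of these works identifies the least preview with which assigned footsteps can be executed.

Preview has also been studied outside locomotion. Liu and Ozay analyze its effect on maximal controlled invariant sets, and show that the loss due to finite preview decays exponentially for linear systems [12], [13]. Seiler, Ozdemir and Balas find the optimal peak error of a one-state problem with preview and a rate limit [14].

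Our starting observation is that a fixed tail absorbs new information too late. On the boundary of the feasibility region, the ZMP is committed over the whole control horizon, so only the remaining $T_p-T_c$ seconds of preview are useful. Reserving the right margin for an immediate reaction removes this loss. For the model of Sect. II, with measured state and centrally symmetric convex regions, we obtain the following results:

1. a condition on the preview that every causal controller needs in order to execute all plans of bounded speed, in the presence of disturbances and a ZMP speed limit (Prop. 1);
2. a proof that, in the feasibility model of [1], no state-independent tail that stays near the plan can improve (1) (Prop. 2);
3. a corrected IS-MPC that is recursively feasible under exactly the condition of Prop. 1, for every control horizon and arbitrary foot rotations, with an explicit CoM bound (Props. 4 and 5);
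4. on a single axis, a proof that its feasibility region is the largest possible (Props. 3 and 5);
5. the exact preview for footstep sequences when the ZMP speed is not limited (Prop. 6), and a sufficient condition when footstep positions are optimized online (Prop. 7).

Restricting constraints so that a shifted and corrected solution stays feasible is a standard technique [15], [16], brought to IS-MPC in [5], [6]. It is also known that late changes of a footstep cause a compensating ZMP excursion [17]. Our contribution is a correction that loses nothing, together with the matching lower bound.

Section II states the problem and Sect. III proves the lower bounds. Sections IV and V describe the scheme, which is analyzed in Sect. VI. Section VII treats footstep sequences, Sect. VIII gives numerical values, and Sect. IX concludes. Two auxiliary properties are proved in the Appendix.

## II. Problem and Approach

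### A. Model

Let $p_c,z\in\mathbb R^n$ be the horizontal CoM and ZMP positions. The planar problem has $n=2$. The case $n=1$ describes one axis when the regions are rectangles of fixed orientation and all bounds are given per axis. We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, and $x_+=\max\{x,0\}$. The dynamics is

$$\ddot p_c=\eta^2(p_c-z)+f,\qquad |f(t)|\le\bar f,$$

where $f$ is an unknown measurable function. As in [1], the input is the ZMP velocity, equal to $u^k$ on $[t_k,t_{k+1})$, with $t_k=k\delta$. The components $p_u=p_c+\dot p_c/\eta$ and $p_s=p_c-\dot p_c/\eta$ obey

$$\dot p_u=\eta(p_u-z)+f/\eta,\qquad \dot p_s=-\eta(p_s-z)-f/\eta.\tag{2}$$

Set $\lambda=e^{-\eta\delta}$ and $y=\eta(p_u-z)/(1-\lambda)$. Integration over one interval gives

$$z^{k+1}=z^k+\delta u^k,\qquad \lambda y^{k+1}=y^k-u^k+w^k,\tag{3}$$

where

$$w^k=\frac1{1-\lambda}\int_0^\delta e^{-\eta t}f(t_k+t)\,dt,\qquad |w^k|\le\bar w:=\bar f/\eta .$$

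A constant $f$ gives $w^k=f/\eta$.

For a sequence $x=(x_i)_{i\ge0}$ with bounded increments, define

$$\Lambda(x)=\sum_{i\ge0}\lambda^i\,\frac{x_{i+1}-x_i}{\delta}=\frac{1-\lambda}{\lambda\delta}\sum_{i\ge1}\lambda^i(x_i-x_0).\tag{4}$$

The map $\Lambda$ is linear. It is monotone on scalar sequences with the same first term.

### B. Plans and Controllers

Let $F=-F$ be a compact convex set with nonempty interior. Let $r$ be the largest and $R$ the smallest radius with $rB\subseteq F\subseteq RB$. For a rectangle, $2r$ is the shorter side. If $r\nu$ is a boundary point of $F$ nearest to the origin, a supporting hyperplane there is tangent to $rB$. By symmetry, $|\nu^Tq|\le r$ for all $q\in F$.

A *plan* is a sequence of regions $Z^k=c^k+F^k$, where each $F^k$ is a rotated copy of $F$. This covers the moving constraints of [1]. We denote by $a^k=(c^{k+1}-c^k)/\delta$ the center velocity, and by $c(t)$ the linear interpolation of the centers. The class $\mathcal P_v$ contains all plans with $|a^k|\le v$ for all $k$, with arbitrary orientations.

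Let $T_p=P\delta$ and $T_c=C\delta$, with integers $P,C\ge1$. A *controller* is any rule that computes $u^k$ from the states up to $t_k$ and the regions $Z^0,\dots,Z^{k+P}$. It is *safe* for a class of plans if, for every plan in the class and every disturbance:

- $z^k\in Z^k$ for all $k$;
- $|u^k|\le\gamma$ for all $k$;
- $p_c-z$ is bounded (*internal stability*).

Throughout, $0<v<\gamma\le\infty$. Unless an initial state is specified, the controller may choose it using the information available at $t_0$. This freedom only strengthens our lower bounds.

By Property 1 of the Appendix, every run of a safe controller satisfies the stability condition of [4], [1], which here reads

$$y^k=\sum_{i\ge0}\lambda^i\,(u^{k+i}-w^{k+i}).\tag{5}$$

We first apply (5) to a plan that reverses direction after a long walk at full speed. The reaction forced by this plan then serves as the template for correcting the tail.

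## III. Lower Bounds on the Preview

### A. Arbitrary Controllers

The *preview condition* is

$$\sum_{i\ge1}\lambda^i m_i\ \ge\ \frac{\bar w}{(1-\lambda)^2},\qquad m_i=\min\Big\{\frac{\gamma-v}{2}\,i,\ \ \frac r\delta-v\,(i-P+1)_+\Big\}.\tag{6}$$

Its left-hand side is nondecreasing in $P$.

**Proposition 1.** *If a safe controller for $\mathcal P_v$ exists, then (6) holds.*

*Proof.* Take $F^j=F$ for all $j$. In the *reference run*, let $a^j=v\nu$ and $f=-\bar f\nu$ at all times. Put $q^j=\nu^T(z^j-c^j)$, so that $|q^j|\le r$.

Fix $k\ge1$ and consider a second run, marked by hats. It has the same data, except that $\hat a^j=-v\nu$ for $j\ge k+P-1$ and $\hat f=\bar f\nu$ for $t>t_{k-1}$. The two runs cannot be distinguished up to $t_{k-1}$, so they share $y^{k-1}$, $u^{k-1}$ and $z^k$.

Let $\Delta_i=\nu^T(\hat z^{k+i}-z^{k+i})$, so $\Delta_0=0$. Subtracting the two instances of (5) at $t_{k-1}$ gives

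$$\Lambda(\Delta)=\frac{2\bar w}{\lambda(1-\lambda)},\qquad\text{that is,}\qquad \sum_{i\ge1}\lambda^i\frac{\Delta_i}{2\delta}=\frac{\bar w}{(1-\lambda)^2}.\tag{7}$$

The ZMP constraints of the two runs imply

$$\Delta_i\le 2r-2v\delta\,(i-P+1)_+ .$$

The speed limit in the second run implies

$$\Delta_i\le\gamma\delta i-\nu^T(z^{k+i}-z^k)=(\gamma-v)\delta i+q^k-q^{k+i}.$$

Let $I$ be the set of indices at which the first entry attains the minimum in $m_i$. It is finite and does not depend on $k$. Using the speed bound on $I$ and the position bound elsewhere, we get

$$\frac{\bar w}{(1-\lambda)^2}\le\sum_{i\ge1}\lambda^im_i+\frac1{2\delta}\sum_{i\in I}\lambda^i\,(q^k-q^{k+i}).$$

Average this over $k=1,\dots,J$. By telescoping, $\big|\sum_{k=1}^J(q^k-q^{k+i})\big|\le2ri$. The last term therefore vanishes as $J\to\infty$, leaving (6). ∎

For $\gamma=\infty$, summing the series turns (6) into

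$$v\,e^{-\eta T_p}+\bar w\ \le\ \frac{r\lambda(1-\lambda)}{\delta}.\tag{8}$$

Since $1\le\eta\delta/(1-\lambda)\le e^{\eta\delta/2}$, the resulting threshold on $T_p$ for $\bar f=0$ lies between $T_0+\delta$ and $T_0+3\delta/2$.

### B. IS-MPC with a State-Independent Tail

Before modifying IS-MPC, we check that the term $T_c$ in (1) is not an artifact of its proof.

In this subsection only, we use the feasibility model of [1, Sect. VII-B]. There $n=1$, $f=0$ and $C\le P$, and the ZMP may be any function with values in $[c(t)-r,\,c(t)+r]$ over the control horizon. The tail enters through the terminal constraint $p_u(t_{k+C})=\zeta^k$, where $\zeta^k$ is its exponentially weighted average.

**Proposition 2.** *Suppose that $\zeta^k$ depends only on the regions known at $t_k$, and that $\zeta^k-c^{k+C}$ is bounded along each plan. If, for all plans in $\mathcal P_v$, every feasible state has a feasible successor, then (1) holds.*

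*Proof.* The largest feasible $p_u(t_k)$ is obtained by integrating (2) backward from $\zeta^k$ with $z=c+r$. From that state, no other ZMP trajectory is feasible, up to null sets. Its successor must not exceed the largest feasible value at $t_{k+1}$, which is obtained in the same way from $\zeta^{k+1}$.

Two solutions of the same scalar equation keep their order. Comparing them at $t_{k+C}$ gives

$$\zeta^k\le\lambda\zeta^{k+1}+\eta\int_0^\delta e^{-\eta t}\big(c(t_{k+C}+t)+r\big)\,dt .$$

Iterate this inequality and its counterpart for the lower edge. As $\zeta^k$ grows at most linearly,

$$\Big|\zeta^k-\eta\int_0^\infty e^{-\eta t}c(t_{k+C}+t)\,dt\Big|\le r .$$

Now take two plans that agree until $t_{k+P}$ and then move with velocities $\pm v$. They have the same $\zeta^k$, while their weighted averages differ by $2ve^{-\eta(T_p-T_c)}/\eta$. This difference is at most $2r$, which is (1). ∎

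This model lets the ZMP jump. That is why, for $C=1$, the bound (1) can lie up to half a sample below the threshold given by (8).

## IV. Corrected IS-MPC: Constraints and Tail

### A. Reaction Window

In the proof of Prop. 1, the ZMP answers the reversal by crossing its region as fast as possible. We spread every correction over the duration of this crossing. Let

$$\mu=\min\Big\{\frac{\gamma-v}2,\ \frac r\delta\Big\},\qquad \phi(t)=\mu t+v\,(t-P+1)_+ ,$$

and let $\tau>0$ be the unique solution of $\phi(\tau)=r/\delta$. For $i\ge0$ define

$$\chi_i=\min\{1,(\tau-i)_+\},\qquad s_i=\mathbf 1_{\{i\ge P-1\}},\qquad \psi_i=(1-\chi_i)s_i,$$

and set all three to zero for $i=-1$. For $i\ge0$, the window $\chi_i$ decreases to 0 and $\psi_i$ increases to 1. Finally, let

$$X=(1-\lambda)\sum_{i\ge0}\lambda^i\chi_i,\qquad Y=(1-\lambda)\sum_{i\ge0}\lambda^i\psi_i,\qquad \bar b=\frac{vY+\bar w/\lambda}{X}.\tag{9}$$

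By Property 2 of the Appendix, (6) is equivalent to $\bar b\le\mu$.

### B. Restricted Constraints

The position and velocity margins are

$$\rho_i=\delta\sum_{l=0}^{i-2}\chi_l(\bar b+vs_l),\qquad \sigma_0=0,\quad \sigma_i=(2\chi_0-\chi_{i-1})\bar b+\psi_{i-1}v\quad(i\ge1).$$

Thus $\rho_0=\rho_1=0$, and for all $i\ge0$

$$\begin{aligned}\rho_{i+1}-\rho_i&=\delta\chi_{i-1}(\bar b+vs_{i-1}),\\ \sigma_{i+1}-\sigma_i&=|\chi_i-\chi_{i-1}|\,\bar b+(\psi_i-\psi_{i-1})\,v.\end{aligned}\tag{10}$$

Subscripts on $z$, $u$, $c$ and $Z$ denote values predicted at $t_k$. The predicted centers are $c_i=c^{k+\min\{i,P\}}$. The predicted regions are $Z_i=Z^{k+i}$ for $i\le P$. For $i>P$ the orientation is unknown, and we set $Z_i=c_i+rB$.

A *prediction* is a sequence $(z_i)_{i\ge0}$ with $z_0=z^k$. Its velocities are $u_i=(z_{i+1}-z_i)/\delta$. It is *admissible* if

$$z_i+\rho_iB\subseteq Z_i\qquad(i\ge0),\tag{11}$$

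$$|u_i|\le\gamma-\sigma_i\qquad(i\ge0),\tag{12}$$

$$\sum_{i\ge0}\lambda^iu_i=y^k.\tag{13}$$

### C. Corrected Tail

Suppose that the first velocity $u_0$ of a prediction is applied at $t_k$. At $t_{k+1}$ the controller learns the center velocity $a=a^{k+P}$, and it recovers $w^k$ from (3). The *corrected prediction* is

$$\tilde z_i=z_{i+1}+\delta\,(\chi_{i-1}b+\psi_{i-1}a),\qquad b=\frac{w^k/\lambda-Ya}{X}.\tag{14}$$

The term in $b$ displaces the ZMP at once, for the length of the window. The term in $a$ makes the ZMP follow the new displacement of the region, but only as the window closes. By (9), $|b|\le\bar b$.

## V. Corrected IS-MPC: Algorithm

At $t_0$, let $\tilde z$ be any admissible prediction. The iteration at $t_k$ has three steps.

1. If $k\ge1$, compute $\tilde z$ from the previous solution by (14).
2. Minimize $\sum_{i<C}|u_i|^2$ over the admissible predictions with $z_i=\tilde z_i$ for all $i\ge C$.
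3. Apply $u^k=u_0$ and store the solution.

Some comments on the implementation are in order.

- The unknowns are $u_0,\dots,u_{C-1}$. Constraint (13) reads $\sum_{i<C}\lambda^iu_i=y^k-\sum_{i\ge C}\lambda^i\tilde u_i$, which is the stability constraint of [1] with a new tail. For $C\le2$, the equality constraints force $z=\tilde z$.
- The problem is convex. It is a quadratic program if $n=1$, or if $F$ is a polygon, $\gamma=\infty$ and $C\le P$.
- The memory is finite. The initial predictions constructed below are constant from index $\max\{C,P,\lfloor\tau\rfloor+2\}$ on, and the iteration preserves this.
- The cost function plays no role in the proofs.

## VI. Corrected IS-MPC: Feasibility and Stability

### A. Feasibility Region

Assume (6). By Property 2, the center line $z_i=c_i$ satisfies (11) and (12). Hence, for every plan in $\mathcal P_v$, the scheme can be started from

$$z^0=c^0,\qquad y^0=\sum_{i<P}\lambda^ia^i.\tag{15}$$

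This includes a robot at rest above the center of a region that stays still during the first preview horizon.

On a single axis, we can describe all possible starting states. Let $\bar z^\pm_0=z^k$ and, for $i\ge1$,

$$\begin{aligned}\bar z_i^+&=\min\{z^k+\gamma\delta i,\ c_i+r-v\delta(i-P)_+\},\\ \bar z_i^-&=\max\{z^k-\gamma\delta i,\ c_i-r+v\delta(i-P)_+\}.\end{aligned}$$

Set $y^\pm=\Lambda(\bar z^\pm)\mp\bar w/(1-\lambda)$.

**Proposition 3.** *Let $n=1$ and $z^k\in Z^k$, and assume (6). If $y^-\le y^k\le y^+$, an admissible prediction exists. Otherwise, no controller is safe from this state for all continuations of the plan in $\mathcal P_v$.*

*Proof.* Consider first a safe controller. Continue the plan with velocity $-v$ after the preview horizon, and take $f=\bar f$. The constraints give $z^{k+i}\le\bar z_i^+$. By (5) and the monotonicity of $\Lambda$, we get $y^k\le y^+$. The opposite choice gives $y^k\ge y^-$. This proves the second claim.

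For the first claim, define

$$\alpha_i=z^k+\delta\sum_{l<i}(\gamma-\sigma_l),\qquad \beta_i^\pm=c_i\pm(r-\rho_i),\qquad z_i^+=\min\{\alpha_i,\beta_i^+\}.$$

If $\gamma=\infty$, read $\alpha_i=+\infty$ for $i\ge1$. Since $|c_{i+1}-c_i|\le\delta v(1-s_{i-1})$, Property 2(c) gives

$$|\beta^\pm_{i+1}-\beta^\pm_i|/\delta\le\gamma-\sigma_i-2(\mu-\bar b).$$

Together with $z^k\ge\beta_0^-$, this yields

$$\alpha_i-\beta_i^-\ge2\delta i(\mu-\bar b)\ge0.\tag{16}$$

Also $\beta^-_i\le\beta^+_i$ by Property 2(b), so $z^+$ satisfies (11). An increment of the minimum of two sequences lies between their increments, so $z^+$ satisfies (12).

Now let $A_i=\rho_i-v\delta(i-P)_+$. Its velocities are $\chi_{i-1}\bar b-\psi_{i-1}v$, so by (9)

$$\Lambda(A)=\frac{\lambda(X\bar b-Yv)}{1-\lambda}=\frac{\bar w}{1-\lambda}.$$

We claim that $z^++A=\bar z^+$. Clearly, $\beta_i^++A_i$ is the second entry of $\bar z_i^+$. The $i$-th velocity of $A$ is at most $\sigma_i$, with equality for $i\le\lfloor\tau\rfloor$. Therefore

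$$\alpha_i+A_i\le z^k+\gamma\delta i,$$

with equality for $i\le\lfloor\tau\rfloor+1$. This proves the claim for those indices. For larger $i$, Property 2(b) gives $\beta_i^+-\beta_i^-=2\delta\tau(\mu-\bar b)$, so $\beta_i^+\le\alpha_i$ by (16). Both minima are then attained by their second entries, and the claim follows.

Hence $\Lambda(z^+)=y^+$. By symmetry, there is a prediction $z^-$ that satisfies (11), (12) and $\Lambda(z^-)=y^-$. A convex combination of $z^-$ and $z^+$ also satisfies (13). ∎

### B. Recursive Feasibility

We return to $n\in\{1,2\}$.

**Proposition 4.** *Let the plan belong to $\mathcal P_v$. If $(z_i)$ is admissible at $t_k$ and $u_0$ is applied, then the corrected prediction (14) is admissible at $t_{k+1}$, for every disturbance. In particular, the scheme is recursively feasible for every $C\ge1$.*

*Proof.* We have $\tilde z_0=z_1=z^{k+1}$. Primes mark the centers and regions predicted at $t_{k+1}$.

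*ZMP constraint.* The centers satisfy $c'_i=c_{i+1}+\delta s_{i-1}a$, and

$$Z_{i+1}+\delta s_{i-1}a\subseteq Z_i'.\tag{17}$$

Indeed, (17) is an equality for $i\ne P$. For $i=P$ it says $c^{k+P+1}+rB\subseteq Z^{k+P+1}$, which holds for every orientation. Moreover,

$$\tilde z_i-z_{i+1}-\delta s_{i-1}a=\delta\chi_{i-1}(b-s_{i-1}a),$$

and by (10) this vector has norm at most $\rho_{i+1}-\rho_i$. Therefore

$$\tilde z_i+\rho_iB\subseteq z_{i+1}+\rho_{i+1}B+\delta s_{i-1}a\subseteq Z_i'.$$

*Velocity constraint.* We have

$$\tilde u_i=u_{i+1}+(\chi_i-\chi_{i-1})b+(\psi_i-\psi_{i-1})a.$$

By (10), $|\tilde u_i|\le\gamma-\sigma_{i+1}+(\sigma_{i+1}-\sigma_i)=\gamma-\sigma_i$.

*Stability constraint.* Summation by parts, followed by (14) and (3), gives

$$\sum_{i\ge0}\lambda^i\tilde u_i=\frac{y^k-u_0}{\lambda}+Xb+Ya=\frac{y^k-u_0+w^k}{\lambda}=y^{k+1}.$$

Thus $\tilde z$ is admissible, and it is a feasible point of the problem solved at $t_{k+1}$. ∎

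### C. Stability and Minimum Preview

We can now state the main result.

**Proposition 5.** *Let $0<v<\gamma\le\infty$, $\bar f\ge0$ and $P\ge1$. A safe controller for $\mathcal P_v$ exists if and only if (6) holds.*

*In that case, the corrected IS-MPC is safe for every $C\ge1$ and from every state that has an admissible prediction. Its trajectories satisfy*

$$|p_c(t)-c(t)|\le R+\frac v\eta+\frac{\bar f}{\eta^2}+\frac{e^{-\eta t}}2\,|p_s(0)-c(0)|.\tag{18}$$

*For $n=1$, these starting states are exactly those from which some controller is safe.*

*Proof.* Necessity is Prop. 1. Under (6), an admissible prediction exists at the state (15). From any state with an admissible prediction, Prop. 4 shows that all iterations are feasible. Constraints (11) and (12) at $i=0$ then give $z^k\in Z^k$ and $|u^k|\le\gamma$.

By (11), every admissible prediction has $|z_i-c_i|\le R$, and hence $|u_i|\le v+2R/\delta$. By (13), the sequence $y^k$ is bounded. Property 1 now yields internal stability and (18). The last claim follows from Prop. 3. ∎

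### D. Wrapping Up

The minimum preview is the least $P$ that satisfies (6). If there is none, no finite preview suffices. Three consequences deserve mention.

- The control horizon costs no preview, and it may even exceed $T_p$.
- Rotations cost no preview within $\mathcal P_v$. The lower bound uses straight plans of fixed orientation, while the scheme accepts any orientations.
- The correction (14) is linear in the new data. Yet no nonlinear controller works with less preview or tolerates a larger disturbance.

## VII. Footstep Sequences

### A. Assigned Footsteps

The region of an actual gait rests during single support, so it may need less preview than a general plan of the same peak speed. Fix integers $1\le Q\le M$, and let $\mathcal F$ be the class of plans with arbitrary orientations and centers

$$c^k=\bar c^{\,k}+\sum_j\ell_j\min\Big\{1,\frac{(k-k_j)_+}{Q_j}\Big\},$$

where

$$|\ell_j|\le L,\qquad k_{j+1}-k_j\ge M,\qquad Q\le Q_j\le k_{j+1}-k_j .$$

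The $j$-th double support starts at sample $k_j\ge0$ and lasts $Q_j$ samples. Thus $T_s=M\delta$ and $T_{ds}=Q\delta$ are the minimum step and double support durations. The sequence $\bar c$ is known and has bounded increments. It can represent, for example, a prescribed lateral sway.

The controller is told $(\ell_j,k_j,Q_j)$ when the step first affects the previewed regions. This happens at sample $n_j=k_j-P+1$, or at the start if $n_j\le0$.

**Proposition 6.** *Let $\gamma=\infty$. A safe controller for $\mathcal F$ exists if and only if*

$$\frac{L}{T_{ds}}\,\frac{1-e^{-\eta T_{ds}}}{1-e^{-\eta T_s}}\;e^{-\eta T_p}+\bar w\ \le\ \frac{r\lambda(1-\lambda)}{\delta}.\tag{19}$$

*In that case, the algorithm of Sect. V with the margins (20) and the correction (21) is recursively feasible and safe for every $C\ge1$.*

*Proof.* Define

$$\kappa=\frac{\delta}{\lambda(1-\lambda)},\qquad h(q)=\frac{\lambda^{P-1}(1-\lambda^q)}{q(1-\lambda)(1-\lambda^M)},\qquad G_i^q=\min\Big\{1,\frac{(i-P+1)_+}{q}\Big\}.$$

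The function $h$ is decreasing, and $\Lambda(G^q)=h(q)(1-\lambda^M)/\delta$. Condition (19) is equivalent to $Lh(Q)+\kappa\bar w\le r$.

*Necessity.* Take $F^k=F$, $k_j=P+jM$ and $Q_j=Q$ for $j\ge0$. Compare the run with $\ell_j=L\nu$ and $f=-\bar f\nu$ to the run with opposite signs. They cannot be distinguished at $t_0$, so (7) holds with $k=1$. The ZMP constraints give

$$\Delta_i\le2r-2L\sum_{j\ge0}G^Q_{i-jM}\qquad(i\ge1).$$

Delaying $G^Q$ by $jM$ samples multiplies $\Lambda(G^Q)$ by $\lambda^{jM}$. Monotonicity of $\Lambda$ then gives $\Lambda(\Delta)\le2(r-Lh(Q))/\delta$. With (7), this is $\kappa\bar w\le r-Lh(Q)$.

*Sufficiency.* Let the predicted centers $c_i$ consist of $\bar c^{\,k+i}$ and the full contribution of all announced steps. As before, $Z_i=Z^{k+i}$ for $i\le P$ and $Z_i=c_i+rB$ for $i>P$.

Let $N_k=\max\{k+1,\,n_j+M\}$, where $j$ is the last step announced by $t_k$, and let $N_k=k+1$ if there is none. No further step can be announced before sample $N_k$. In (11), use the margins

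$$\rho_i^k=\kappa\bar w\,\mathbf 1_{\{i\ge2\}}+Lh(Q)\,\mathbf 1_{\{k+i>N_k\}}.\tag{20}$$

They do not exceed $r$, so the center line is admissible when $z^0=c^0$ and $y^0=\Lambda((c_i))$. Use the correction

$$\tilde z_i=z_{i+1}+\kappa w^k\mathbf 1_{\{i=1\}}+\ell_j\big(G_i^{Q_j}-h(Q_j)\mathbf 1_{\{1\le i\le M\}}\big),\tag{21}$$

where the last term is present only if a step $j$ is announced at $t_{k+1}$.

The sequence $\mathbf 1_{\{1\le i\le m\}}$ has $\Lambda$-value $(1-\lambda^m)/\delta$. Hence the second term of (21) contributes $w^k/\lambda$ to $\Lambda(\tilde z)$, and the third contributes zero. So (13) holds at $t_{k+1}$.

The term $\ell_jG_i^{Q_j}$ equals $c_i'-c_{i+1}$, and $Z_{i+1}+(c'_i-c_{i+1})\subseteq Z'_i$ as in (17). It remains to bound the other added terms by $\rho^k_{i+1}-\rho_i^{k+1}$.

- The disturbance part of this difference is $\kappa\bar w\mathbf 1_{\{i=1\}}$, which covers the term in $w^k$.
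- If no step is announced, then $N_{k+1}\ge N_k$, and the step part is nonnegative.
- If a step is announced, then $N_k=k+1$ and $N_{k+1}=k+1+M$. The step part is $Lh(Q)\mathbf 1_{\{1\le i\le M\}}$, which covers the term in $h(Q_j)$.

So (11) holds at $t_{k+1}$, while (12) is void. The centers have bounded speed, and internal stability follows as in Prop. 5. ∎

Unlike (1) with $v=L/T_{ds}$, the preview required by (19) does not grow like $\log(1/T_{ds})$ as the double support shortens.

### B. Optimized Footsteps

The analysis in [1] assumes given footsteps, although the algorithm there also optimizes their positions. Our sufficient condition extends to the following form of adaptation, in which timing and orientations remain assigned.

Let $\bar c=0$. Confine each $\ell_j$ to a closed convex set $\mathcal K_j$ that contains its planned value, such as the kinematic rectangle of [1]. At $t_k$, add to the unknowns those $\ell_j$ whose double support lies in $[t_k,t_{k+\min\{C,P\}}]$. Translate all later regions and the tail accordingly. A convex penalty on the changes may be added to the cost.

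**Proposition 7.** *Assume (6) and $\mathcal K_j\subseteq vQ_j\delta B$ for all $j$. Then the scheme of Sects. IV and V with this adaptation is recursively feasible, meets the ZMP constraints, and satisfies (18) for the executed plan.*

*Proof.* After the iteration at $t_k$, the current values of the $\ell_j$ define a plan in $\mathcal P_v$ for which the solution is admissible. By Prop. 4, the corrected prediction with these same values is feasible at $t_{k+1}$. Present and past regions are never altered, so the executed plan belongs to $\mathcal P_v$ and contains the ZMP samples. The proof of Prop. 5 then applies. ∎

## VIII. Numerical Values

We evaluate the conditions on the sagittal axis for the HRP-4 cruise parameters of [1, Sect. VIII]:

- the CoM height is 0.78 m, so $\eta\approx3.546$ s$^{-1}$;
- $\delta=0.01$ s, $r=0.02$ m and $T_c=1.6$ s;
- $L=0.12$ m, $T_s=0.8$ s and $T_{ds}=0.32$ s, so $v=0.375$ m/s.

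| Condition | ZMP speed limit | $T_p$ for $\bar f=0$ | $T_p$ for $\bar f=0.1$ m/s² |
|---|---|---|---|
| Bound (1), from [1] | none | 2.07 s | not covered |
| Minimum for $\mathcal P_v$, by (8) | none | 0.49 s | 0.64 s |
| Minimum for $\mathcal P_v$, by (6) | 0.5 m/s | 0.63 s | 0.96 s |
| Minimum for $\mathcal F$, by (19) | none | 0.40 s | 0.55 s |

In the third row, $\tau=32\le P-1$, and (6) reduces to $ve^{-\eta T_p}+\bar w\le\lambda\mu(1-e^{-\eta r/\mu})$. All entries are values of the formulas. We report no simulations or experiments.

## IX. Conclusions

For the sampled LIP with measured state and centrally symmetric convex ZMP regions, condition (6) is necessary and sufficient for executing all plans of bounded speed. IS-MPC attains this limit, for any control horizon, once its tail is corrected and its constraints are restricted accordingly. The guarantee covers rotating feet, bounded disturbances and an enforced ZMP speed limit.

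The thresholds are worst-case values over a class, so an individual plan may need less preview. Three questions are left open:

- the largest set of safe initial states in the coupled planar case;
- the exact preview for footstep sequences under a finite ZMP speed limit, where we have only the sufficient condition (6);
- the exact preview when footsteps are adapted, where Prop. 7 is only sufficient.

## Appendix

**Property 1.** *Let the plan belong to $\mathcal P_v$, and let $z^k\in Z^k$ for all $k$. Then $p_c-z$ is bounded if and only if the sequence $y^k$ is bounded. In that case, (5) and (18) hold.*

*Proof.* By linear interpolation, $|z(t)-c(t)|\le R$ for all $t$. Put $e_u=p_u-c$, $e_s=p_s-c$ and $K=R+v/\eta+\bar f/\eta^2$. By (2), almost everywhere,

$$|\dot e_u-\eta e_u|\le\eta K,\qquad |\dot e_s+\eta e_s|\le\eta K.$$

The second inequality gives $|e_s(t)|\le K+e^{-\eta t}|e_s(0)|$. The first gives $\frac{d}{dt}|e_u|\ge\eta(|e_u|-K)$ wherever $e_u\ne0$. So either $|e_u|\le K$ at all times, or $|e_u|\to\infty$.

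Since $p_c-c=(e_u+e_s)/2$, each of the two boundedness statements is equivalent to the first alternative, which also gives (18). Iterating (3) with bounded $y^k$ gives (5). ∎

**Property 2.** *(a) Condition (6) is equivalent to $\bar b\le\mu$. When it holds, the following are true for all $i\ge0$:*

*(b) $\rho_i\le r-\delta\tau(\mu-\bar b)$, with equality for $i\ge\lfloor\tau\rfloor+2$;*

*(c) $v(1-s_{i-1})+(\rho_{i+1}-\rho_i)/\delta+\sigma_i\le\gamma-2(\mu-\bar b)$.*

*Proof.* The weight $\chi_l$ is the length of $[l,l+1]\cap[0,\tau]$, and $\mu+vs_l$ is the slope of $\phi$ on $[l,l+1]$. Hence

$$\sum_{l=0}^{i-1}\chi_l(\mu+vs_l)=\phi(\min\{i,\tau\})=\min\{\phi(i),\,r/\delta\}.\tag{A.1}$$

(a) Subtract $v\sum_{l=0}^{i-1}s_l=v(i-P+1)_+$ from (A.1). For $i\ge1$ this gives

$$\sum_{l=0}^{i-1}(\mu\chi_l-v\psi_l)=\min\{\mu i,\ r/\delta-v(i-P+1)_+\}=m_i .$$

The last equality also holds when $\mu=r/\delta$, because the second entry then attains both minima. Multiplying by $\lambda^i$ and summing, we obtain

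$$\sum_{i\ge1}\lambda^im_i=\frac{\lambda(\mu X-vY)}{(1-\lambda)^2}.$$

So (6) reads $\mu X\ge vY+\bar w/\lambda$, which is $\bar b\le\mu$.

(b) The sequence $\rho_i$ is nondecreasing, and it is constant for $i\ge\lfloor\tau\rfloor+2$. By (A.1) and $\sum_l\chi_l=\tau$, its final value is $r-\delta\tau(\mu-\bar b)$.

(c) The left-hand side equals $v$ for $i=0$. By (10) and the definition of $\sigma_i$, it equals $v+2\chi_0\bar b$ for $i\ge1$. Both values are at most $v+2\bar b$, and $v+2\mu\le\gamma$. ∎
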